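\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\hK}{\widehat{\mathcal{K}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Scaling limits of the overlaps for IGinUE]{A short proof of the scaling limits of the conditional overlaps for the induced Ginibre unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

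\begin{abstract}
The eigenvalue correlation functions of the Ginibre unitary ensemble remain determinantal when they are weighted by an overlap of left and right eigenvectors, as Akemann, Tribe, Tsareas and Zaboronski showed. Noda extended this to the induced ensemble and found the scaling limits in the bulk, at both edges, in the weakly non-unitary regime and at the singular origin.

We give a short proof of Noda's theorem, for the on- and off-diagonal overlaps and any fixed number of points, with locally uniform convergence. The off-diagonal prefactors in the original statement need corrections, which we supply. We write the finite $N$ kernel as a sum of three terms and verify it by applying one first-order differential operator. No orthogonal polynomials are constructed, and only leading-order asymptotics are used.
\end{abstract}

\maketitle

\section{Introduction}

The eigenvectors of a non-normal matrix need not be orthogonal, and their overlaps measure how sensitive the eigenvalues are to perturbations. For the Ginibre unitary ensemble, Chalker and Mehlig \cite{CM98,MC00} expressed the mean overlaps, given the whole spectrum, as products over the eigenvalues. Averaging the on-diagonal product leads to a tridiagonal moment matrix, which was studied further by Walters and Starr \cite{WS}. The law of the on-diagonal overlap was found by Bourgade and Dubach \cite{BD} and by Fyodorov \cite{F}. Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ,ATTZ2} proved that the $k$-point functions weighted by an overlap are determinants, and computed their bulk and edge limits. Noda \cite[Theorem 3.7]{N} treated the induced Ginibre unitary ensemble (IGinUE), where two further limits occur: one for a very thin annulus and one at the origin.

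Noda's proof follows the scheme of \cite{ATTZ}, as does the later work \cite{N2} on the spherical ensemble, and we know of no other proof. One factorises the moment matrix by solving a recurrence and inverts the triangular factors. This gives the kernel as a triple sum, which a long calculation reduces to single sums. The regimes are then treated one at a time. At the outer edge and in the weakly non-unitary regime the leading terms cancel, so the incomplete gamma function has to be expanded beyond leading order.

Our proof avoids these steps. Up to a diagonal factor, the moment matrix is a truncation of the operator
\[
p\longmapsto (w-\lambda)^{-1}\Bigl(\partial_w+\frac{\alpha}{w}-\bar\lambda\Bigr)\bigl[(w-\lambda)^2p\bigr],
\]
where $\lambda$ is the distinguished eigenvalue. To invert it is therefore to solve a first-order differential equation modulo two boundary monomials. Adding two monomials to the truncated exponential absorbs the boundary terms. The result is the three-term formula \eqref{kernel}, which takes a few lines to verify, and one of its coefficients gives the determinant of the moment matrix. At generic points each of the three terms, suitably normalised, converges by itself. One application of Stirling's formula and of the central limit theorem then covers the bulk, both edges and the weakly non-unitary regime together. The maximum principle takes care of the remaining points.

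Several ingredients come from earlier work. The reduction of both overlaps to a single moment matrix is that of \cite{ATTZ}; it rests on Dyson's integration argument \cite{M} and on the description of a kernel by an inverse moment matrix \cite{B}. Formula \eqref{kernel} is a shorter form of the kernel found in \cite[Theorem 3.4]{N}, and the constant one of our two added monomials already appears there. Differential identities are an established tool for planar kernels, see \cite{BLY} and, for overlaps in the symplectic ensemble, \cite{ABN}. In the bulk limit, a first-order operator relating overlaps to eigenvalue correlations appears in \cite[(2.49)]{ATTZ}. Our contribution is the direct verification at finite $N$ and the common passage to the limit. The only result on overlaps that we use without proof is the product formula of Chalker and Mehlig, which is also the starting point of \cite{ATTZ,N}.

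\subsubsection*{Organization of the paper}
Section~\ref{s2} fixes the model and the regimes. Section~\ref{s3} states the finite $N$ formula and the limit theorem. They are proved in Sections~\ref{s4} and~\ref{s5}, respectively.

\section{Preliminaries}\label{s2}

\subsection{Induced Ginibre unitary ensemble}
Let $N\ge2$ and $\alpha>-1$, and put
\[
\beta=N+\alpha,\qquad W(t)=t^\alpha e^{-t},\qquad dA(z)=d^2z/\pi .
\]
The IGinUE \cite{FBKSZ} is the random $N\times N$ complex matrix $\mathbf A$ with density proportional to $|\det\mathbf A|^{2\alpha}e^{-\operatorname{Tr}\mathbf A^\dagger\mathbf A}$. With respect to $dA^{\otimes N}$, its eigenvalues have density
\[
p_N(z_1,\dots,z_N)=\frac1{Z_N}|\Delta(z_1,\dots,z_N)|^2\prod_{j=1}^NW(|z_j|^2),\qquad Z_N=N!\prod_{j=0}^{N-1}\Gamma(j+\alpha+1),
\]
where $\Delta$ denotes the Vandermonde determinant.

\subsection{Spectral regimes}
The eigenvalues fill approximately the annulus $\alpha\le|z|^2\le\beta$. Fix $b>0$, $\rho>0$, $\theta\in\mathbb R$, and $p\in\C$ with $b<|p|^2<1+b$. The regimes of \cite{N}, with local coordinates $\zeta_j$ and normalisation $n_N$, are as follows. The first three make up the strongly non-unitary regime.
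\begin{equation}\label{regimes}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
 &\alpha& z_j& n_N\\ \hline
\text{bulk}& Nb& e^{i\theta}(\sqrt N p+\zeta_j)& N\\
\text{outer edge}& Nb& e^{i\theta}(\sqrt{N(1+b)}+\zeta_j)&\sqrt N\\
\text{inner edge}& Nb& e^{i\theta}(\sqrt{Nb}-\zeta_j)&\sqrt N\\
\text{weakly non-unitary}& N^2/\rho^2-N/2& e^{i\theta}(N/\rho+\zeta_j)&1\\
\text{singular origin}& b&\zeta_j& N
\end{array}
\end{equation}

\subsection{Overlaps of IGinUE}
Let $P_j$ be the spectral projection of $\mathbf A$ at $z_j$, that is, the product of the bi-orthonormalised right and left eigenvectors. The overlaps are $\cO_{i,j}=\operatorname{Tr}(P_iP_j^\dagger)$. For $\alpha=0$, Chalker and Mehlig proved that
\begin{equation}\label{CM}
\begin{aligned}
\mathbf E[\cO_{1,1}\mid z_1,\dots,z_N]&=\prod_{j=2}^N\Bigl(1+\frac1{|z_j-z_1|^2}\Bigr),\\
\mathbf E[\cO_{1,2}\mid z_1,\dots,z_N]&=-\frac1{|z_1-z_2|^2}\prod_{j=3}^N\Bigl(1+\frac1{(z_j-z_1)(\bar z_j-\bar z_2)}\Bigr);
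\end{aligned}
\end{equation}
see \cite[(43), (46)]{MC00} or \cite[(2.11), (2.12)]{ATTZ}. The factor $|\det\mathbf A|^{2\alpha}$ depends only on the eigenvalues, so it does not alter the conditional law given the eigenvalues. Hence \eqref{CM} holds for every $\alpha>-1$.

\section{Main results}\label{s3}

\subsection{Determinantal structure at finite $N$}
For $m\in\{1,2\}$ and $m\le k\le N$, the weighted correlation functions are
\[
D_{1,m}^{(N,k)}(z_1,\dots,z_k)=\frac{N!}{(N-k)!}\int_{\C^{N-k}}\mathbf E[\cO_{1,m}\mid z_1,\dots,z_N]\,p_N\prod_{j=k+1}^NdA(z_j).
\]
For independent parameters $\lambda,\mu\in\C$, put $x=\lambda\mu$ and
\[
\omega(z)=\omega(z|\lambda,\mu)=\bigl(1+(z-\lambda)(\bar z-\mu)\bigr)W(|z|^2).
\]
With $1/\Gamma(0)=0$, define the following polynomials in $t$:
\begin{equation}\label{eE}
\se(t)=\sum_{j=0}^{N-1}\frac{t^j}{\Gamma(j+\alpha+1)},\qquad
\sh(t)=\frac1{(x-\alpha)\Gamma(\alpha)}+\frac{t^N}{(\beta-x)\Gamma(\beta)},\qquad \sE=\se+\sh .
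\end{equation}
Call $(\lambda,\mu)$ \emph{generic} if $x\notin\{0,\alpha,\beta\}$ and $\sE(x)\ne0$. This excludes finitely many values of $x$, because $\sE(x)$ is a rational function of $x$ with a pole at $\beta$. For generic parameters, and with $u=(y-\mu)(w-\lambda)$, set
\begin{align}
\cK_N(y,w)&=\frac1{u^2}\Bigl(u\,\se(yw)-\sE(yw)+\frac{\sE(y\lambda)\,\sE(\mu w)}{\sE(x)}\Bigr),\label{kernel}\\
f_N(x)&=\frac{(x-\alpha)(\beta-x)}{x}\,\sE(x).\label{fN}
\end{align}
Empty determinants and products equal $1$.

\begin{thm}\label{finite}
Let $N\ge2$, $\alpha>-1$ and $1\le k\le N$. The function
\[
\Pi_N(\lambda,\mu;y_2,\dots,y_k;w_2,\dots,w_k)=f_N(x)\det_{2\le i,j\le k}\cK_N(y_i,w_j)
\]
extends to a polynomial in all its $2k$ variables. For $z_1,\dots,z_k\in\C$, non-zero if $\alpha<0$,
\begin{equation}\label{D11}
D_{1,1}^{(N,k)}=W(|z_1|^2)\,\Pi_N(z_1,\bar z_1;\bar z_2,\dots,\bar z_k;z_2,\dots,z_k)\prod_{j=2}^k\omega(z_j|z_1,\bar z_1)
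\end{equation}
and, if $k\ge2$,
\begin{equation}\label{D12}
D_{1,2}^{(N,k)}=-W(|z_1|^2)W(|z_2|^2)\,\Pi_N(z_1,\bar z_2;\bar z_1,\bar z_3,\dots,\bar z_k;z_2,\dots,z_k)\prod_{j=3}^k\omega(z_j|z_1,\bar z_2).
\end{equation}
\end{thm}

The functions $f_N$ and $\cK_N$ are denoted by $f^{(\alpha)}_{N-1}$ and $\cK^{(N-1)}_{1,1}$ in \cite{N}.

\subsection{Scaling limits}
We write $(\xi,\eta,\chi,\sigma)$ for the local counterparts of $(y,w,\lambda,\mu)$, and abbreviate
\begin{equation}\label{abbr}
a=\chi+\sigma,\quad c_1=\xi+\chi,\quad c_2=\sigma+\eta,\quad d=\xi+\eta,\quad u=(\xi-\sigma)(\eta-\chi).
\end{equation}
We also put $v(\zeta)=(\bar\zeta-\sigma)(\zeta-\chi)$ and
\[
\varphi(s)=\frac{e^{-s^2/2}}{\sqrt{2\pi}},\qquad F(s)=\frac12\operatorname{erfc}\Bigl(\frac{s}{\sqrt2}\Bigr)=\int_{-\infty}^0\varphi(s-\tau)\,d\tau .
\]

\begin{thm}[{\cite[Theorem 3.7]{N}, with $\Psi_{1,2}$ corrected}]\label{main}
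Fix $k\ge1$ and one of the regimes \eqref{regimes}, and let $\cK^{(*)}$, $\omega^{(*)}$, $\Psi_{1,1}$, $\Psi_{1,2}$ be as listed below. With $(\chi,\sigma)=(\zeta_1,\bar\zeta_1)$,
\begin{equation}\label{lim11}
\lim_{N\to\infty}\frac{D_{1,1}^{(N,k)}}{n_N}=\Psi_{1,1}\det_{2\le i,j\le k}\Bigl[\omega^{(*)}(\zeta_i)\,\cK^{(*)}(\bar\zeta_i,\zeta_j)\Bigr].
\end{equation}
If $k\ge2$, then with $(\chi,\sigma)=(\zeta_1,\bar\zeta_2)$, and with $\Psi_{1,2}$ evaluated at $(\xi,\eta)=(\bar\zeta_1,\zeta_2)$,
\begin{equation}\label{lim12}
\lim_{N\to\infty}\frac{D_{1,2}^{(N,k)}}{n_N}=\Psi_{1,2}\det_{3\le i,j\le k}\left[\frac{\omega^{(*)}(\zeta_i)}{\cK^{(*)}(\bar\zeta_1,\zeta_2)}
\det\begin{pmatrix}\cK^{(*)}(\bar\zeta_1,\zeta_2)&\cK^{(*)}(\bar\zeta_1,\zeta_j)\\ \cK^{(*)}(\bar\zeta_i,\zeta_2)&\cK^{(*)}(\bar\zeta_i,\zeta_j)\end{pmatrix}\right].
\end{equation}
Both right-hand sides extend continuously to $\C^k$, and the convergence is uniform for $(\zeta_1,\dots,\zeta_k)$ in compact subsets of $\C^k$.

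\smallskip
\noindent\textup{(i) \textbf{Strongly non-unitary regime, bulk.}} Here $\omega^{(*)}=(1+v)e^{-v}$ and
\[
\cK^{(*)}=\frac{d}{du}\frac{e^u-1}{u},\qquad
\Psi_{1,1}=\frac{(|p|^2-b)(1+b-|p|^2)}{|p|^2},\qquad
\Psi_{1,2}=-\Psi_{1,1}\,\cK^{(*)}.
\]

\noindent\textup{(ii) \textbf{Strongly non-unitary regime, edges.}} Let $\kappa=(1+b)^{-1/2}$ at the outer edge and $\kappa=b^{-1/2}$ at the inner edge. Let $\cF(a)=\varphi(a)-aF(a)$ and
\begin{multline*}
H=-\frac{e^{-a^2/2}}{\cF(a)}\frac{d}{dt}\Big|_{t=0}\Bigl[e^{(a+t)^2/2}\Bigl(e^{-u}F(c_1+t)F(c_2+t)\\
-F(d+t)F(a+t)+uF(d)F(a+t)\Bigr)\Bigr].
\end{multline*}
Then $\omega^{(*)}=(1+v)e^{-|\zeta|^2}$ and
\[
\cK^{(*)}=\frac{e^{\xi\eta}H}{u^2},\qquad\Psi_{1,1}=\kappa\cF(a),\qquad\Psi_{1,2}=-\kappa\cF(a)\frac{e^uH}{u^2}.
\]

\noindent\textup{(iii) \textbf{Weakly non-unitary regime.}} Let $L_\rho(s)=\int_{-\rho/2}^{\rho/2}\varphi(s-\tau)\,d\tau$, $\varphi_\pm(s)=\varphi(s\pm\frac\rho2)$, and
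\begin{align*}
\ell(s)&=(\tfrac\rho2+a)\varphi_-(s)+(\tfrac\rho2-a)\varphi_+(s),\qquad
\cL_\rho(a)=(\tfrac{\rho^2}4-a^2)L_\rho(a)+\ell(a),\\
\cJ(s,t)&=(\tfrac{\rho^2}4-a^2)L_\rho(s)L_\rho(t)+L_\rho(s)\ell(t)+\ell(s)L_\rho(t)+\varphi_+(s)\varphi_-(t)+\varphi_-(s)\varphi_+(t),\\
\cH_\rho&=ue^uL_\rho(d)\cL_\rho(a)+\cJ(c_1,c_2)-e^u\cJ(a,d).
\end{align*}
Then $\omega^{(*)}=(1+v)e^{-v}$ and
\[
\cK^{(*)}=\frac{\cH_\rho}{u^2\cL_\rho(a)},\qquad\Psi_{1,1}=\cL_\rho(a),\qquad\Psi_{1,2}=-\frac{\cH_\rho}{u^2}.
\]

\noindent\textup{(iv) \textbf{Singular origin.}} Let $E(t)=E_{1,b+1}(t)=\sum_{j\ge0}t^j/\Gamma(j+b+1)$ and $x=\chi\sigma$. Let $\cE_b(x)=(x-b)E(x)+1/\Gamma(b)$ and
\[
\cS_b=(x-b)\bigl(E(\xi\chi)E(\sigma\eta)+(u-1)E(\xi\eta)E(x)\bigr)+\frac{E(\xi\chi)+E(\sigma\eta)+(u-1)E(\xi\eta)-E(x)}{\Gamma(b)}.
\]
Then $\omega^{(*)}=(1+v)|\zeta|^{2b}e^{-|\zeta|^2}$ and
\[
\cK^{(*)}=\frac{\cS_b}{u^2\cE_b(x)},\quad
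\Psi_{1,1}=\frac{\cE_b(x)}x|\zeta_1|^{2b}e^{-|\zeta_1|^2},\quad
\Psi_{1,2}=-\frac{\cS_b}{xu^2}|\zeta_1\zeta_2|^{2b}e^{-|\zeta_1|^2-|\zeta_2|^2}.
\]
\end{thm}

\begin{rem}[Comparison with the original statement]
The kernels, the weights and $\Psi_{1,1}$ are those of \cite{N}; we have only regrouped the terms of $\cH_\rho$. The prefactor $\Psi_{1,2}$, in which $u=-|\zeta_1-\zeta_2|^2$, differs from the printed one in three respects.
\begin{enumerate}
\item The overall minus sign, which is present in the finite $N$ formula \cite[(3.22)]{N}, is missing from the four printed limits.
\item In the bulk, \cite[(3.30)]{N} omits the factor $\cK^{(*)}$.
\item In the weakly non-unitary regime, \cite[(3.43)]{N} has an extra factor $e^{-|\zeta_1-\zeta_2|^2}$.
\end{enumerate}
The corrections follow from the proof below, and they can be checked independently. Up to positive constants, our bulk and edge formulas are \cite[(2.32), (2.41)]{ATTZ}. In (iii), $4\rho^{-2}\Psi_{1,2}$ tends to the bulk function $-((u-1)e^u+1)/u^2$ as $\rho\to\infty$, which would fail with the extra factor.
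\end{rem}

\section{Finite $N$ kernel: Proof of Theorem \ref{finite}}\label{s4}

\subsection{Inverting the moment matrix}
Let $M_{jl}=\int z^j\bar z^l\omega\,dA$ for $0\le j,l\le N-2$.

\begin{lem}\label{key}
For generic $(\lambda,\mu)$, the matrix $M$ is invertible, and
\[
\cK_N(y,w)=\sum_{i,j=0}^{N-2}(M^{-1})_{ij}\,y^iw^j,\qquad \det M=\frac{Z_N}{N!}f_N(x).
\]
\end{lem}

\begin{proof}
Let $\cD=\partial_w+\alpha/w-\mu$ act on Laurent polynomials in $w$, and let $[w^l]$ denote the coefficient of $w^l$. Since $\int z^j\bar z^lW(|z|^2)\,dA=\delta_{jl}\Gamma(l+\alpha+1)$, every polynomial $Q$ satisfies, for $l\ge0$,
\[
\int(\bar z-\mu)Q(z)\,\bar z^l\,W(|z|^2)\,dA=\Gamma(l+\alpha+1)\,[w^l]\,\cD Q .
\]
Take $Q=(w-\lambda)P$ with $P$ a polynomial. By the product rule, $P+\cD Q=(w-\lambda)^{-1}\cD[(w-\lambda)^2P]$. Hence
\begin{equation}\label{operator}
\int P(z)\,\bar z^l\,\omega\,dA=\Gamma(l+\alpha+1)\,[w^l]\,\frac{\cD[(w-\lambda)^2P]}{w-\lambda}.
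\end{equation}

Put $\delta(t)=1/\Gamma(\alpha)-t^N/\Gamma(\beta)$. Comparing coefficients in \eqref{eE} gives
\begin{equation}\label{ode}
t\se'+\alpha\se=t\se+\delta,\qquad t\sh'+\alpha\sh=x\sh-\delta .
\end{equation}
Their sum is $t\sE'+\alpha\sE=t\se+x\sh$. Setting $t=yw$, we obtain
\begin{align}
\cD[\se(yw)]&=(y-\mu)\se(yw)+\delta(yw)/w,\label{De}\\
\cD[\sE(yw)]&=(y-\mu)\se(yw)-\mu(w-\lambda)\,\sh(yw)/w.\label{DE}
\end{align}
Both $\delta(yw)/w$ and $\sh(yw)/w$ lie in $V=\operatorname{span}\{w^{-1},w^{N-1}\}$. In particular, \eqref{DE} with $y=\mu$ shows that $\cD[\sE(\mu w)]\in(w-\lambda)V$.

Let $R(y,w)$ be the bracket in \eqref{kernel}. We have $\cD[u\,\se(yw)]=(y-\mu)\se(yw)+u\,\cD[\se(yw)]$. In $\cD R$, the first of these two terms cancels against the first term of \eqref{DE}, and so
\begin{equation}\label{DR}
\frac{\cD R}{w-\lambda}\in(y-\mu)^2\,\se(yw)+V .
\end{equation}
By inspection $R(y,\lambda)=0$. As $\lambda\ne0$, \eqref{DR} then gives $\partial_wR(y,\lambda)=0$. By the symmetry $(y,\mu)\leftrightarrow(w,\lambda)$, there is also a double zero at $y=\mu$. Since $R$ has degree at most $N$ in each variable, $\cK_N=R/u^2=\sum_{i,j=0}^{N-2}C_{ij}y^iw^j$ for some matrix $C$.

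Apply \eqref{operator} to $P=\cK_N(y,\cdot)$ with $y\ne\mu$, and use \eqref{DR}. The space $V$ contributes nothing for $0\le l\le N-2$, so
\[
\int\cK_N(y,z)\,\bar z^l\,\omega\,dA=\Gamma(l+\alpha+1)\,[w^l]\,\se(yw)=y^l .
\]
This says that $CM=I$.

To find $\det M$, we compute the corner entry $C_{N-2,0}$ in two ways. The coefficient of $y^N$ in $R(y,0)$ is $\lambda^2C_{N-2,0}$, and only the last term of $R$ contributes to it. Thus
\[
C_{N-2,0}=\frac{\lambda^{N-2}\,\sE(0)}{(\beta-x)\Gamma(\beta)\,\sE(x)}=\frac{\lambda^{N-2}}{\Gamma(\alpha+1)\Gamma(\beta)f_N(x)},
\]
because $\sE(0)=x/((x-\alpha)\Gamma(\alpha+1))$. On the other hand, $M$ is tridiagonal with $M_{j,j-1}=-\lambda\Gamma(j+\alpha+1)$. Deleting its first row and last column leaves a triangular matrix, so Cramer's rule gives
\[
C_{N-2,0}=\frac{\lambda^{N-2}}{\det M}\prod_{j=1}^{N-2}\Gamma(j+\alpha+1).
\]
Equating the two expressions gives $\det M$.
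\end{proof}

\subsection{Completion of the proof}
This step is the standard one of \cite{ATTZ,M}. Let $(\lambda,\mu)$ be generic. By Lemma~\ref{key},
\begin{gather*}
\frac{N!}{Z_N}\Delta(y_2,\dots,y_N)\Delta(w_2,\dots,w_N)=f_N(x)\det_{2\le i,j\le N}\cK_N(y_i,w_j),\\
\int\cK_N(y,z)\cK_N(\bar z,w)\,\omega\,dA=\cK_N(y,w),\qquad\int\cK_N(\bar z,z)\,\omega\,dA=N-1 .
\end{gather*}
Consider a determinant $\det\cK_N(y_i,w_j)$ of size $m+1$ whose last pair of arguments is $(\bar z,z)$. Expand it along the last row and column and integrate against $\omega\,dA$. The result is $N-1-m$ times the determinant of size $m$. Doing this $N-k$ times, we get
\begin{multline}\label{Pi}
\Pi_N=\frac{N!}{(N-k)!\,Z_N}\int\Delta(y_2,\dots,y_k,\bar z_{k+1},\dots,\bar z_N)\\
\times\Delta(w_2,\dots,w_k,z_{k+1},\dots,z_N)\prod_{j=k+1}^N\omega(z_j|\lambda,\mu)\,dA(z_j).
\end{multline}
The right-hand side is a polynomial in all $2k$ variables, and it is the required extension. Finally, after multiplication by $|\Delta(z_1,\dots,z_N)|^2$, the two expressions in \eqref{CM} become
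\begin{gather*}
\Delta(\bar z_2,\bar z_3,\dots,\bar z_N)\,\Delta(z_2,\dots,z_N)\prod_{j=2}^N\bigl(1+|z_j-z_1|^2\bigr),\\
-\Delta(\bar z_1,\bar z_3,\dots,\bar z_N)\,\Delta(z_2,\dots,z_N)\prod_{j=3}^N\bigl(1+(z_j-z_1)(\bar z_j-\bar z_2)\bigr).
\end{gather*}
These polynomials also define the integrands where eigenvalues coincide. So \eqref{D11} and \eqref{D12} are two instances of \eqref{Pi}. \qed

\section{Scaling limits: Proof of Theorem \ref{main}}\label{s5}

The following standard fact allows us to ignore the zeros of the denominators.

\begin{lem}\label{max}
Let $G_N$ be holomorphic on balls that exhaust $\C^m$, and let $g\not\equiv0$ be entire. If $G_N$ converges locally uniformly on $\{g\ne0\}$, then it converges locally uniformly on $\C^m$.
\end{lem}

\begin{proof}
Through a given point choose a complex line on which $g\not\equiv0$. In this line choose a circle, centred at the point, on which $g$ has no zeros. All sufficiently small translates of the circle lie in one compact subset of $\{g\neq0\}$. By the maximum principle on the translated discs, $(G_N)$ is uniformly Cauchy near the point.
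\end{proof}

\subsection{A common limit away from the origin}\label{common}
Consider the first four regimes in \eqref{regimes}. The functions $D_{1,m}^{(N,k)}$ and the claimed bulk limits are invariant under a common rotation of their arguments, so we may take $\theta=0$ and $p>0$. At the inner edge we replace $\zeta_j$ by $-\zeta_j$ for the moment. Then $z_j=r+\zeta_j$ in all four cases, with $r=r_N\to\infty$. Put
\[
(y,w,\lambda,\mu)=(r+\xi,\,r+\eta,\,r+\chi,\,r+\sigma).
\]
The two definitions of $u$ then agree. The products $x$, $y\lambda$, $\mu w$, $yw$ have the form $r^2+r(s+O(1/r))$ with $s=a,c_1,c_2,d$, respectively. The regime enters only through the following limits.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c|c}
 & r^2& A=\lim\frac{\alpha-r^2}{r}& B=\lim\frac{\beta-r^2}{r}& q(a)=\lim\frac{(x-\alpha)(\beta-x)}{n_Nx}\\ \hline
\text{bulk}& Np^2&-\infty&\infty&(p^2-b)(1+b-p^2)/p^2\\
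\text{outer edge}& N(1+b)&-\infty&0&-\kappa a\\
\text{inner edge}& Nb&0&\infty&\kappa a\\
\text{weak}& N^2/\rho^2&-\rho/2&\rho/2&\rho^2/4-a^2
\end{array}
\]
Define
\[
L(s)=\int_A^B\varphi(s-\tau)\,d\tau,\qquad\Lambda(s)=L(s)+\frac{\varphi(s-A)}{a-A}+\frac{\varphi(s-B)}{B-a}.
\]
Here and below, a term containing $\varphi(s-A)$ or $\varphi(s-B)$ is zero if that endpoint is infinite. Powers are taken on the principal branch.

\begin{lem}\label{asym}
As $N\to\infty$,
\[
(W\se)(r^2+rs)\to L(s),\qquad (W\sE)(r^2+rs)\to\Lambda(s),
\]
locally uniformly in $(s,\chi,\sigma)\in\C^3$ with $a\notin\{A,B\}$.
\end{lem}

\begin{proof}
Let $\gamma_\nu(t)=t^\nu e^{-t}/\Gamma(\nu)$. By \eqref{ode} and \eqref{eE},
\begin{equation}\label{We}
(W\se)'(t)=\frac{\gamma_\alpha(t)-\gamma_\beta(t)}t,\qquad W\sE=W\se+\frac{\gamma_\alpha}{x-\alpha}+\frac{\gamma_\beta}{\beta-x}.
\end{equation}
Let $(\nu,\tau)$ be $(\alpha,A)$ or $(\beta,B)$, so that $\nu\to\infty$, and let $t=r^2+rs$. Stirling's formula gives
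\[
\gamma_\nu(t)=(1+o(1))\sqrt{\frac\nu{2\pi}}\exp\Bigl(-\nu\Bigl(\frac t\nu-1-\log\frac t\nu\Bigr)\Bigr).
\]
If $\tau$ is finite, then $\nu\sim r^2$ and $t/\nu-1=(s-\tau+o(1))/r$. If $\tau$ is infinite, then $t/\nu$ tends to a positive constant other than $1$, and $\gamma_\nu(t)$ is exponentially small. In both cases
\begin{equation}\label{gauss}
r^{-1}\gamma_\nu(r^2+rs)\to\varphi(s-\tau)\quad\text{locally uniformly in }s.
\end{equation}
Thus the $s$-derivative of $(W\se)(r^2+rs)$ tends to $\varphi(s-A)-\varphi(s-B)=L'(s)$.

For large $N$ we have $\alpha>0$, so $(W\se)(0)=0$. Also $\gamma_\nu(t)/t$ is the density of a gamma variable $X_\nu$ with mean and variance $\nu$. By \eqref{We} and the central limit theorem,
\[
(W\se)(r^2)=\mathbf P(X_\alpha\le r^2)-\mathbf P(X_\beta\le r^2)\to\int_A^B\varphi(\tau)\,d\tau=L(0).
\]
This proves the first limit. The second follows from it, \eqref{We} and \eqref{gauss}.
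\end{proof}

For bounded local variables and large $N$, there is the exact identity
\begin{equation}\label{gauge}
e^uW(yw)=\frac{W(y\lambda)\,W(\mu w)}{W(x)}.
\end{equation}
Let $\hK_N$ be $\cK_N$ multiplied by this quantity. We use the left-hand side of \eqref{gauge} on the first two terms of \eqref{kernel} and the right-hand side on the third. Where $u\ne0$, $a\notin\{A,B\}$ and $\Lambda(a)\neq0$, Lemma~\ref{asym} gives the locally uniform limits
\begin{align}
n_N^{-1}W(x)f_N(x)&\to\Psi(a):=q(a)\Lambda(a),\notag\\
\hK_N(y,w)&\to\hK(\xi,\eta):=\frac{ue^uL(d)\Lambda(a)+\Lambda(c_1)\Lambda(c_2)-e^u\Lambda(a)\Lambda(d)}{u^2\Lambda(a)}.\label{master}
\end{align}
In the bulk, $\Psi$ is a positive constant. Otherwise $a\mapsto\Lambda(a)$ has simple poles exactly at the simple zeros of $q$. So in every case $\Psi$ is entire and not identically zero.

Now consider, as a function of the $2k$ independent variables $\chi,\sigma,\xi_j,\eta_j$,
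\[
G_N:=\frac{W(x)f_N(x)}{n_N}\det_{2\le i,j\le k}\hK_N(y_i,w_j)=\frac{W(x)\,\Pi_N}{n_N}\prod_{j=2}^k\frac{W(y_j\lambda)W(\mu w_j)}{W(x)}.
\]
Since $\Pi_N$ is a polynomial, $G_N$ is holomorphic on any given ball for large $N$. Apply Lemma~\ref{max} with $g=q(a)\Psi(a)\prod_j(\xi_j-\sigma)(\eta_j-\chi)$. It shows that
\[
G_N\to\Psi(a)\det_{2\le i,j\le k}\hK(\xi_i,\eta_j)
\]
locally uniformly on all of $\C^{2k}$, and that the limit extends to an entire function. By \eqref{gauge}, formulas \eqref{D11} and \eqref{D12} read
\[
\frac{D_{1,1}^{(N,k)}}{n_N}=G_N\prod_{j=2}^k\bigl(1+v(\zeta_j)\bigr)e^{-v(\zeta_j)},\qquad
\frac{D_{1,2}^{(N,k)}}{n_N}=-G_N\prod_{j=3}^k\bigl(1+v(\zeta_j)\bigr)e^{-v(\zeta_j)},
\]
with the arguments specified there. For the second formula, note that $y_2\lambda=|z_1|^2$ and $\mu w_2=|z_2|^2$. Let $N\to\infty$, and in the second formula take the Schur complement of the entry $i=j=2$. We obtain \eqref{lim11} and \eqref{lim12} with
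\begin{equation}\label{data}
\text{kernel }\hK,\qquad\text{weight }(1+v)e^{-v},\qquad\Psi_{1,1}=\Psi(a),\qquad\Psi_{1,2}=-\Psi(a)\hK .
\end{equation}

The Schur complement makes sense because $\hK\not\equiv0$. Indeed, fix a real $\chi=\sigma$ with $q(a)\Psi(a)\ne0$, and let $\eta=-\xi=iT$ with $T\to\infty$. The first term in the numerator of \eqref{master} has order $T^2e^{T^2}$, and the others are $O(e^{T^2})$. Moreover, a non-zero entire function of $(\zeta_j,\bar\zeta_j)_{j\le k}$ cannot vanish on an open subset of $\C^k$. The formulas obtained therefore hold on a dense open set, and the limits are their continuous extensions.

It remains to write out \eqref{data} in each regime. By \eqref{abbr}, $a+d=c_1+c_2$ and $a^2+d^2-c_1^2-c_2^2=2u$. Hence
\begin{equation}\label{cancel}
\varphi(c_1-\tau)\varphi(c_2-\tau)=e^u\varphi(a-\tau)\varphi(d-\tau)\qquad\text{for all }\tau\in\mathbb R .
\end{equation}

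\subsection{The bulk case}
Here $L=\Lambda=1$. So $\Psi=q$ and $\hK=(ue^u+1-e^u)/u^2$, which is (i).

\subsection{The edge case}
At the outer edge, $L=F$ and $\Lambda(s)=F(s)-\varphi(s)/a$, so $\Psi=\kappa\cF$. At the inner edge, $L(s)=F(-s)$ and $\Lambda(s)=F(-s)+\varphi(s)/a$. Restoring the signs of the $\zeta_j$ changes the signs of $a,c_1,c_2,d$ and preserves $u$ and $v$, so we arrive at the same formulas as at the outer edge.

Put $J(s,t)=-aF(s)F(t)+\varphi(s)F(t)+F(s)\varphi(t)$. Then $-a\Lambda(s)\Lambda(t)=J(s,t)-\varphi(s)\varphi(t)/a$, and the last term drops out of \eqref{master} by \eqref{cancel}. Therefore
\[
u^2e^{-u}\cF(a)\hK=uF(d)\cF(a)+e^{-u}J(c_1,c_2)-J(a,d)=\cF(a)H,
\]
where the last equality is the definition of $H$ together with $F'=-\varphi$. Thus $\hK=e^uH/u^2$, which gives $\Psi_{1,2}$. The kernel in (ii) is $\hK$ times $e^{\xi\eta-u}=e^{\xi\chi}e^{\sigma\eta}e^{-\chi\sigma}$. The weight in (ii) is $(1+v)e^{-v}$ divided by the same factor at $(\xi,\eta)=(\bar\zeta,\zeta)$. These row and column factors cancel in the determinants \eqref{lim11} and \eqref{lim12}, and (ii) follows.

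\subsection{The weakly non-unitary regime}
Here $L=L_\rho$ and $\Lambda=L_\rho+\ell/q(a)$, so $\Psi=\cL_\rho$. Multiplying out,
\[
q(a)\Lambda(s)\Lambda(t)=\cJ(s,t)+\frac{\rho-2a}{\rho+2a}\varphi_+(s)\varphi_+(t)+\frac{\rho+2a}{\rho-2a}\varphi_-(s)\varphi_-(t).
\]
The last two terms drop out of \eqref{master} by \eqref{cancel}. Hence $u^2\cL_\rho(a)\hK=\cH_\rho$, which is (iii).

\subsection{The singular origin}
Now $\alpha=b$ and $(y,w,\lambda,\mu)=(\xi,\eta,\chi,\sigma)$. By \eqref{eE}, we have $\se\to E$ and $\sE\to E+1/((x-b)\Gamma(b))$, locally uniformly for $x\ne b$. Substituting into \eqref{fN} and \eqref{kernel} gives
\[
\frac{f_N(x)}N\to\frac{\cE_b(x)}x,\qquad\cK_N\to\frac{\cS_b}{u^2\cE_b(x)},
\]
locally uniformly where $ux(x-b)\cE_b(x)\ne0$. Here $\cE_b\not\equiv0$, since $\cE_b(b)=1/\Gamma(b)$. Also $\cS_b\not\equiv0$, since its part $uE(\xi\eta)\cE_b(x)$ dominates for $\eta=-\xi=iT$, $T\to\infty$. By Lemma~\ref{max}, the polynomials $\Pi_N/N$ converge locally uniformly on $\C^{2k}$. The other factors in \eqref{D11} and \eqref{D12} are continuous and independent of $N$. Taking the Schur complement as in Section~\ref{common} gives (iv). This completes the proof of Theorem~\ref{main}. \qed

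\section{Concluding remarks}
The two monomials in $\sh$ correspond to the two boundary circles of the annulus. In the limit, each circle at a finite distance contributes one Gaussian term to $\Lambda$. The bulk, edge and weakly non-unitary kernels are thus the cases of \eqref{master} with no, one and two finite endpoints. The proof of Lemma~\ref{key} depends on the particular moments of $W$. We have not examined whether a similar verification shortens the treatment of the induced spherical ensemble in \cite{N2}.

\end{document}
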